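# Optimal Rates of Aggregation for Ill-posed Problems by a Multilevel Linear Functional Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given several approximate solutions of a learning problem, one would like to combine them as well as if the exact solution were known. In the prediction norm the price of such aggregation is classical. We determine it in the norm of a reproducing kernel Hilbert space, where errors cannot be validated on data. We first show that, in any statistical model, separate estimates of linear functionals can be turned into an aggregate satisfying an oracle inequality with leading constant one. For ranking, each functional then receives its own data-driven regularization parameter. Under Hölder source conditions and polynomial eigenvalue decay, the method attains the minimax remainder for selection, for sparse, convex and linear aggregation, and for classes of any polynomial entropy. It needs neither the smoothness of the target nor the distribution of the inputs.

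*Keywords:* Aggregation, Ill-posed problem, Linear functional strategy, Ranking, Minimax regret

## 1. Introduction

In supervised learning one rarely ends up with a single approximation of the target function $f^\dagger$. Different algorithms and parameters produce candidates $g_1,\dots,g_q$. Let $T$ be the set of these candidates, their convex hull or their span. The aggregation problem is to construct, from $m$ further examples, a function $\hat f$ such that

$$\|\hat f-f^\dagger\|^2\le\inf_{g\in T}\|g-f^\dagger\|^2+\Delta \tag{1}$$

with a remainder $\Delta$ that is as small as possible.

For the prediction norm the optimal remainders are known [2, 3, 4]. For example, they are of order $(\log q)/m$ for selection and $q/m$ for linear aggregation. General classes $T$ are treated in [5]. This theory relies on the fact that the empirical risk estimates the squared error up to an additive constant.

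In an ill-posed problem no such empirical risk exists for the norm of interest. Ranking with the error measured in a Reproducing Kernel Hilbert Space (RKHS) is an example. Kriukova, Panasiuk, Pereverzyev and Tkachenko [1] addressed it by the linear functional strategy (LFS) of [6]: the inner products $\langle f^\dagger,g_j\rangle$ are estimated by substituting a regularized pilot solution for $f^\dagger$. They argued that, for a small number of smooth candidates, the remainder is of smaller order than the reconstruction rate. Related aggregation methods are studied in [7, 8, 9]. To our knowledge, it has remained open how small the remainder can be, how many candidates can be afforded, and how the pilot should be chosen.

The present study answers these questions. For a target of Hölder smoothness $r$ and eigenvalues decaying like $j^{-1/b}$, the optimal remainder at confidence $1-\delta$ is

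$$\Delta\asymp\left(\frac{\min\{k,\;m^{b/(2r+1+b)}\}+\log(1/\delta)}{m}\right)^{\frac{2r}{2r+1}}.$$

Here $k=\log q$ for selection and $k=q$ for linear aggregation. The other cases are listed in Table 1. Nothing is assumed about the smoothness of the candidates or their Gram matrix. We also show that a pilot which is order-optimal for reconstruction cannot give a uniformly smaller remainder than the reconstruction rate. Our method chooses a separate regularization parameter for each functional. The resulting estimates may contradict one another, and we reconcile them by a saddle point problem.

The closest earlier procedures compare candidates through linear functionals or tests [10, 11], or through an undersmoothed pilot [12]. Bounds of the type $\|\hat f-f^\dagger\|\le c\min_j\|g_j-f^\dagger\|+\eta$, which such selection rules give, leave a cross term in (1) even if $c=1$. We obtain $\Delta=2\eta^2$. The oracle inequalities of [13, 14] concern linear or affine estimators in models with a known operator.

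Several of our tools have precedents. The variance term in the saddle point problem comes from Q-aggregation [15], which works with a single empirical criterion. Tournaments with leading constant one for the prediction risk appear in [16]. Estimating each link of a chain at its own confidence level is used in [17] for mean estimation. The parameter choice follows [18]; see also [19].

The next section fixes the setting. Section 3 reduces aggregation to the estimation of single functionals and applies the reduction to ranking. Section 4 proves optimality and gives an application to general convex statistical models.

## 2. Problem Setting

Let $(x_i,y_i)$, $i=1,\dots,m$, $m\ge2$, be drawn independently from a distribution $\rho$ on $X\times[-1,1]$ with marginal $\rho_X$ and regression function $f_\rho$. Let $\mathcal H_K$ be a separable RKHS with a measurable kernel satisfying $K(x,x)\le1/4$. Norms and inner products of functions are those of $\mathcal H_K$.

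The least squares ranking risk does not change when a constant is added to a function. We assume that there is $f^\dagger\in\mathcal H_K$ with $\|f^\dagger\|\le1$ such that $f_\rho-f^\dagger$ is $\rho_X$-almost surely constant. Other known bounds on $K$, $y$ and $f^\dagger$ reduce to these by rescaling.

We use the data through $n=\lfloor m/2\rfloor$ independent pairwise differences

$$w_i=\frac{K(x_{2i-1},\cdot)-K(x_{2i},\cdot)}{\sqrt2},\qquad \tilde y_i=\frac{y_{2i-1}-y_{2i}}{\sqrt2}=\langle w_i,f^\dagger\rangle+\xi_i .$$

Then $\|w_i\|\le1$. Given the inputs, the $\xi_i$ are independent and satisfy $\mathbb Ee^{t\xi_i}\le e^{t^2/2}$ by Hoeffding's lemma. Put

$$L=\mathbb E\,w_1\otimes w_1,\qquad \hat L=\frac1n\sum_{i=1}^n w_i\otimes w_i .$$

We have $\langle Lf,f\rangle=\operatorname{Var}f(x)$, so $L$ is the operator $L_K$ of [1]. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\dots$, with orthonormal eigenvectors $e_j$. Its effective dimension is $\mathcal N(\alpha)=\sum_j\min\{1,\lambda_j/\alpha\}$.

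### 2.1. Regularization and source conditions

Let $Q_\alpha$ and $\hat Q_\alpha$ be the spectral projections of $L$ and $\hat L$ for the interval $[0,\alpha)$. Let $\hat P_\alpha=I-\hat Q_\alpha$ and $\hat N_\alpha=\operatorname{rank}\hat P_\alpha$. The spectral cut-off solution is

$$f^\alpha=\frac1n\sum_i\tilde y_i\hat L^{-1}\hat P_\alpha w_i=\hat P_\alpha f^\dagger+\zeta_\alpha,\qquad \zeta_\alpha=\frac1n\sum_i\xi_i\hat L^{-1}\hat P_\alpha w_i. \tag{2}$$

The parameter runs over the grid $\mathcal A=\{1,\frac12,\frac14,\dots\}\cap[1/n,1]$, which has at most $\log_2m$ elements.

A source condition with a non-decreasing index function $\varphi$ means that $f^\dagger=\varphi(L)v$ with $\|v\|\le1$. It implies $\|Q_\alpha f^\dagger\|\le\varphi(\alpha)$. Our general upper bound is stated in terms of $\|Q_\alpha f^\dagger\|$, so it covers every $\varphi$, without operator monotonicity.

### 2.2. Aggregation of rankers

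Let $T\subset\mathcal H_K$ be a nonempty set that does not depend on the sample. It may be built from rankers trained on other data. The *regret* of $\hat f$ is

$$\operatorname{reg}_T(\hat f)=\|\hat f-f^\dagger\|^2-\inf_{g\in T}\|g-f^\dagger\|^2 .$$

**Definition 1.** *Let a set of distributions and a family $\mathcal T$ of classes $T$ be given. The minimax regret $\mathcal R_\delta(\mathcal T)$ is the infimum of all $\Delta$ with the following property: for every $T\in\mathcal T$ there is an estimator $\hat f$ such that, under each of the distributions, $\operatorname{reg}_T(\hat f)\le\Delta$ with confidence $1-\delta$.*

The estimator is arbitrary and need not belong to the span of $T$.

Let $N(U,\varepsilon)$ be the least number of closed $\varepsilon$-balls, with arbitrary centres, that cover $U$. We measure the size of $T$ by

$$H_T(t,\varepsilon)=\log N\big(\{g-g':\ g,g'\in T,\ \|g-g'\|\le t\},\ \varepsilon\big),$$

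which is assumed finite for all $t,\varepsilon>0$. Note that $H_T(t,\varepsilon)\le2\log N(T,\varepsilon/2)$.

## 3. Multilevel LFS

In this section $C$ denotes absolute constants, and $\delta\in(0,1)$ is fixed.

### 3.1. Preliminaries

**Proposition 1** (see [20], Lemma 2). *Let $Z_1,\dots,Z_n$ be independent copies of a random element $Z$ of a separable Hilbert space, with $\|Z\|\le a$ and $\mathbb E\|Z\|^2\le s^2$. Then with probability at least $1-2e^{-t}$,*

$$\Big\|\frac1n\sum_iZ_i-\mathbb EZ\Big\|\le s\sqrt{2t/n}+4at/n .$$

The next statement is deterministic. In it $a_{ij}$ is a guess for $\langle f,g_i-g_j\rangle$. We do not require $a_{ij}+a_{jl}=a_{il}$.

**Proposition 2.** *Let $g_1,\dots,g_q$ be elements of a real Hilbert space $\mathcal H$, and let $(a_{ij})$ be an antisymmetric matrix. There is a convex combination $g_\pi=\sum_i\pi_ig_i$, depending continuously on $(a_{ij})$, such that for all $f\in\mathcal H$ and all $j$,*

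$$\|g_\pi-f\|^2\le\|g_j-f\|^2+\max_i\Big\{2\big|a_{ij}-\langle f,g_i-g_j\rangle\big|-\tfrac12\|g_i-g_j\|^2\Big\}. \tag{3}$$

*Proof.* Put $D_{ij}=\|g_i\|^2-\|g_j\|^2-2a_{ij}$. On the simplex of probability vectors consider the concave function $V(\pi)=\sum_i\pi_i\|g_i\|^2-\|g_\pi\|^2$. For every $h\in\mathcal H$,

$$\sum_i\pi_i\|g_i-h\|^2=\|g_\pi-h\|^2+V(\pi). \tag{4}$$

The function

$$\Phi(\pi,\nu)=\pi^\top D\nu-\tfrac12V(\pi)+\tfrac12V(\nu)$$

is convex in $\pi$ and concave in $\nu$. It vanishes for $\pi=\nu$, because $D$ is antisymmetric. By the minimax theorem, $\min_\pi\max_\nu\Phi=\max_\nu\min_\pi\Phi\le0$. Take a minimizing $\pi$. Then $\nu=\pi$ maximizes $\Phi(\pi,\cdot)$.

If $\nu$ is moved from $\pi$ by a fraction $s$ towards the $j$-th vertex, then $V(\nu)=(1-s)V(\pi)+s(1-s)\|g_j-g_\pi\|^2$. Differentiating at $s=0$ gives

$$\sum_i\pi_iD_{ij}\le\tfrac12V(\pi)-\tfrac12\|g_j-g_\pi\|^2. \tag{5}$$

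Write $E_{ij}=a_{ij}-\langle f,g_i-g_j\rangle$, so that $\|g_i-f\|^2-\|g_j-f\|^2=D_{ij}+2E_{ij}$. Using (4) with $h=f$, then (5), and then (4) with $h=g_j$, we obtain

$$\begin{aligned}\|g_\pi-f\|^2-\|g_j-f\|^2&=\sum_i\pi_i(D_{ij}+2E_{ij})-V(\pi)\\&\le2\sum_i\pi_iE_{ij}-\tfrac12\big(V(\pi)+\|g_j-g_\pi\|^2\big)\\&=\sum_i\pi_i\big(2E_{ij}-\tfrac12\|g_i-g_j\|^2\big).\end{aligned}$$

This proves (3).

Now let $\pi'$ satisfy (5) for another matrix $D'$. Average (5) over $j$ with weights $\pi'_j$, do the same with the roles exchanged, and add. The result is

$$\|g_\pi-g_{\pi'}\|^2\le\pi^\top(D'-D)\pi'\le\max_{i,j}|D_{ij}-D'_{ij}|.$$

Hence $g_\pi$ is uniquely determined and continuous in $(a_{ij})$. □

### 3.2. Aggregation by LFS in a Hilbert space

In this subsection $f^\dagger$ is an unknown element of any real Hilbert space $\mathcal H$, and the data are arbitrary.

**Definition 2.** *A functional scheme is a family of statistics $\hat\ell_k(u)$, indexed by unit vectors $u\in\mathcal H$ and numbers $k\ge0$. It has accuracy $\eta$ on an event $\mathcal G$ if $\eta$ is non-decreasing and, for each $u$ and $k$,*

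$$\mathbb P\big(\mathcal G\cap\{|\hat\ell_k(u)-\langle f^\dagger,u\rangle|>\eta(k)\}\big)\le\delta e^{-k}.$$

We set $\hat\ell_k(v)=\|v\|\hat\ell_k(v/\|v\|)$ and $\hat\ell_k(0)=0$. The function $\eta$ may depend on the unknown distribution. The aggregates below do not use it.

**Theorem 3.** *Let a scheme have accuracy $\eta$ on $\mathcal G$, and let $T=\{g_1,\dots,g_q\}$. Let $\hat f$ be given by Proposition 2 with $a_{ij}=-a_{ji}=\hat\ell_{\log q}(g_i-g_j)$ for $i<j$. Then with probability at least $\mathbb P(\mathcal G)-\delta$,*

$$\operatorname{reg}_T(\hat f)\le2\eta^2(\log q).$$

*Proof.* Fix an index $j$ minimizing $\|g_j-f^\dagger\|$. By a union bound over $i$, with the stated probability

$$|a_{ij}-\langle f^\dagger,g_i-g_j\rangle|\le\eta(\log q)\|g_i-g_j\|\quad\text{for all }i.$$

Now apply (3) and the inequality $2\eta x-x^2/2\le2\eta^2$. □

**Remark 1.** *The factor 2 cannot be lowered. Let $f^\dagger$ be one of the $q$ vertices of a regular simplex with edge $2\eta$, let there be no data, and let $\delta<1/q$. Every unit functional is known to within $\eta$. Yet every point has squared distance at least $2\eta^2(1-1/q)$ from some vertex.*

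For a general class we split each difference $g-g'$ into a chain of short vectors and estimate each link at its own level $k$.

**Theorem 4.** *Let $\|f^\dagger\|\le1$, and let a scheme have accuracy $\eta$ on $\mathcal G$. For $\varepsilon\in(0,1]$ put $\mathcal S=\{4,2,1,\frac12,\dots\}\cap(\varepsilon,4]$ and*

$$k_{t,j}=2H_T(t,2^{-j}t)+j+\log|\mathcal S|,\qquad J(t)=\sum_{j\ge1}2^{-j}\eta(k_{t,j}).$$

*There is an aggregate $\hat f\in\operatorname{conv}T$, constructed from $T$, $\varepsilon$ and the scheme, such that with probability at least $\mathbb P(\mathcal G)-\delta$,*

$$\operatorname{reg}_T(\hat f)\le3\varepsilon+\max_{t\in\mathcal S}\big(6tJ(t)-t^2/8\big)_+ . \tag{6}$$

*In particular, the regret is then at most $3\varepsilon+72\max_tJ^2(t)$.*

*Proof.* Bounded subsets of $T$ are totally bounded, since $H_T$ is finite. Near-best approximations to points of the unit ball lie in a fixed bounded subset of $T$. We can therefore choose $g_1,\dots,g_q\in T$ with

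$$\min_i\|g_i-f\|^2\le\inf_{g\in T}\|g-f\|^2+\varepsilon\quad\text{whenever }\|f\|\le1 .$$

For $t\in\mathcal S$ let $U_t$ be the finite set of differences $g_i-g_{i'}$ of norm at most $t$. Let $U_{t,j}$ be a smallest $2^{-j}t$-net of $U_t$. We take $U_{t,0}=\{0\}$, and $U_{t,j}=U_t$ for all large $j$. For $v\in U_t$ let $p_jv$ be a nearest point of $U_{t,j}$, and set

$$\hat\ell^{\,t}(v)=\sum_{j\ge1}\hat\ell_{k_{t,j}}(p_jv-p_{j-1}v).$$

The sum is finite, and the links $p_jv-p_{j-1}v$ add up to $v$.

For given $t$ and $j$ there are at most $\exp(2H_T(t,2^{-j}t))$ links, each of norm at most $3\cdot2^{-j}t$. So the accuracy bounds of all links hold on $\mathcal G$, outside an event of probability at most $\sum_{t,j}\delta e^{-j}/|\mathcal S|\le\delta$. In that case

$$|\hat\ell^{\,t}(v)-\langle f^\dagger,v\rangle|\le3tJ(t)\quad\text{for all }t\in\mathcal S,\ v\in U_t .$$

For $i<i'$ and $v=g_i-g_{i'}$ define $a_{ii'}=-a_{i'i}$ as follows.

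- If $\|v\|\le\varepsilon$ or $\|v\|>4$, put $a_{ii'}=0$. The corresponding term in (3) is at most $2\|v\|-\|v\|^2/2\le2\varepsilon$.
- Otherwise take $t\in\mathcal S$ with $t/2<\|v\|\le t$ and put $a_{ii'}=\hat\ell^{\,t}(v)$. The term in (3) is at most $6tJ(t)-t^2/8$.

Proposition 2 now gives (6). □

### 3.3. Ranking by the multilevel LFS in $\mathcal H_K$

We return to ranking and put $\tau=\log(6\delta^{-1}\log_2m)$, so that $\tau>1$. First we show that replacing $L$ by $\hat L$ costs no more than the noise in a single functional.

**Proposition 5.** *For each $\alpha\in\mathcal A$, with probability at least $1-5e^{-\tau}$,*

$$\|\hat Q_\alpha f^\dagger\|\le\|Q_{2\alpha}f^\dagger\|+12\sqrt{\frac{\tau}{n\alpha}},\qquad \hat N_\alpha\le2\mathcal N(\alpha)+\tau. \tag{7}$$

*Proof.* Let $g=(I-Q_{2\alpha})f^\dagger$ and $h_j=L^{-j-1}g$ for $j\ge-1$. Then $h_{j-1}=(L-\hat L)h_j+\hat Lh_j$. Iterating this identity, we find

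$$\hat Q_\alpha g=\sum_{j=0}^{l-1}\hat Q_\alpha\hat L^j(L-\hat L)h_j+\hat Q_\alpha\hat L^lh_{l-1}.$$

The last term has norm at most $\alpha^l(2\alpha)^{-l}$. Therefore

$$\|\hat Q_\alpha g\|\le\sum_{j\ge0}\alpha^j\|(L-\hat L)h_j\| .$$

The vector $Z=\langle w_1,h_j\rangle w_1$ satisfies $\|Z\|\le(2\alpha)^{-j-1}$ and $\mathbb E\|Z\|^2\le\langle Lh_j,h_j\rangle\le(2\alpha)^{-2j-1}$. Apply Proposition 1 with $t=\tau+j\le\tau(1+j)$, and write $x^2=\tau/(n\alpha)$. Outside an event of probability at most $2\sum_{j\ge0}e^{-\tau-j}\le4e^{-\tau}$,

$$\|\hat Q_\alpha g\|\le\sum_{j\ge0}2^{-j}(1+j)(x+2x^2)=4x+8x^2 .$$

Since also $\|\hat Q_\alpha g\|\le1$, we have $\|\hat Q_\alpha g\|\le12x$. This gives the first bound.

For the second, let $N$ be the number of eigenvalues $\lambda_j\ge\alpha$. The ranges of $\hat P_\alpha$ and $Q_\alpha$ intersect in a space of dimension at least $\hat N_\alpha-N$, on which $\langle\hat Lh,h\rangle\ge\alpha\|h\|^2$. Hence

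$$\alpha(\hat N_\alpha-N)\le\operatorname{tr}(Q_\alpha\hat LQ_\alpha)=\frac1n\sum_i\|Q_\alpha w_i\|^2 .$$

A variable $W\in[0,1]$ satisfies $\mathbb Ee^W\le e^{2\mathbb EW}$. By Markov's inequality, the right side is at most $2\operatorname{tr}(Q_\alpha L)+\tau/n$ with probability at least $1-e^{-\tau}$. It remains to use $\mathcal N(\alpha)=N+\operatorname{tr}(Q_\alpha L)/\alpha$ and $n\alpha\ge1$. □

We now define the scheme. For a unit vector $u$ and $\alpha\in\mathcal A$ put $z_\alpha=\langle f^\alpha,u\rangle$ and

$$\sigma_k(\alpha)=4\sqrt{\frac{\min\{k,\hat N_\alpha\}+\tau}{n\alpha}},\qquad B(\alpha)=\max_{\alpha'\in\mathcal A,\ \alpha'\le\alpha}\big(|z_\alpha-z_{\alpha'}|-2\sigma_k(\alpha')\big)_+ .$$

Let $\hat\alpha=\hat\alpha(u,k)$ be the largest minimizer of $B+2\sigma_k$ on $\mathcal A$, and set

$$\hat\ell_k(u)=z_{\hat\alpha}. \tag{8}$$

**Theorem 6.** *The scheme (8) has accuracy $\eta(k)=C\sqrt{\Psi(k)}$ on an event of probability at least $1-\delta$, where*

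$$\Psi(k)=\inf_{0<\alpha\le1}\left\{\|Q_\alpha f^\dagger\|^2+\frac{\min\{k,\mathcal N(\alpha)\}+\tau}{m\alpha}\right\}.$$

*Consequently, for arbitrary $g_1,\dots,g_q\in\mathcal H_K$, each of the following holds with confidence $1-2\delta$.*

*(a) For $T=\{g_1,\dots,g_q\}$, the aggregate of Theorem 3 has regret at most $C\Psi(\log q)$.*

*(b) Let $1\le s\le q$, and let every element of $T$ be a linear combination of at most $s$ of the $g_j$. Then the aggregate of Theorem 4 with $\varepsilon=1/m$ has regret at most $C\Psi(s\log(eq/s))$. For the whole span this is $C\Psi(q)$.*

*Proof.* Given the inputs, $\langle\zeta_\alpha,u\rangle$ is sub-Gaussian with variance proxy $n^{-1}\langle\hat L^{-1}\hat P_\alpha u,u\rangle\le(n\alpha)^{-1}$. The unit sphere of the range of $\hat P_\alpha$ has a $\frac12$-net of at most $5^{\hat N_\alpha}$ points. Hence, with probability at least $1-e^{-\tau}$,

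$$\|\zeta_\alpha\|\le4\sqrt{(\hat N_\alpha+\tau)/(n\alpha)}. \tag{9}$$

Let $\mathcal G$ be the event that (7) and (9) hold for all $\alpha\in\mathcal A$. Then $\mathbb P(\mathcal G)\ge1-\delta$.

Fix $u$ and $k$. Outside an event of probability at most $2|\mathcal A|e^{-k-\tau}\le\delta e^{-k}$, we have $|\langle\zeta_\alpha,u\rangle|^2\le2(k+\tau)/(n\alpha)$ for all $\alpha\in\mathcal A$. On $\mathcal G$ this yields $|\langle\zeta_\alpha,u\rangle|\le\sigma_k(\alpha)$. Since $\sigma_k$ is non-increasing, (2) implies

$$B(\alpha)\le\|\hat Q_\alpha f^\dagger\|,\qquad|z_\alpha-\langle f^\dagger,u\rangle|\le\|\hat Q_\alpha f^\dagger\|+\sigma_k(\alpha).$$

Take any $\alpha\in\mathcal A$. The definitions of $B$ and $\hat\alpha$ give

$$|z_{\hat\alpha}-z_\alpha|\le\begin{cases}B(\hat\alpha)+2\sigma_k(\alpha)\le B(\alpha)+4\sigma_k(\alpha),&\hat\alpha\ge\alpha,\\ B(\alpha)+2\sigma_k(\hat\alpha)\le2B(\alpha)+2\sigma_k(\alpha),&\hat\alpha<\alpha.\end{cases}$$

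The error of (8) is thus at most $3\|\hat Q_\alpha f^\dagger\|+5\sigma_k(\alpha)$. By (7), its square is at most

$$C\min_{\alpha'\in\mathcal A}\left\{\|Q_{2\alpha'}f^\dagger\|^2+\frac{\min\{k,\mathcal N(\alpha')\}+\tau}{m\alpha'}\right\}.$$

We compare this with $\Psi(k)$. For $\alpha\in[4/n,1]$ choose $\alpha'\in\mathcal A\cap(\alpha/4,\alpha/2]$ and use $\mathcal N(\alpha')\le4\mathcal N(\alpha)$. For $\alpha<4/n$ the expression defining $\Psi$ is at least $1/12$, and $\alpha'=1$ will do. This proves the accuracy claim, and (a) follows from Theorem 3.

For (b) put $k=s\log(eq/s)$. The differences of elements of $T$ lie in at most $\binom qs^2$ subspaces of dimension at most $2s$. So

$$H_T(t,2^{-j}t)\le2k+2s\log(3\cdot2^j)\le Cjk .$$

Also $\log|\mathcal S|\le\tau$, and therefore $k_{t,j}+\tau\le Cj(k+\tau)$. By the form of $\Psi$, this gives $\Psi(k_{t,j})\le Cj\Psi(k)$, so $J^2(t)\le C\Psi(k)$. Since $\Psi(k)\ge1/m$, Theorem 4 gives (b). □

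**Remark 2.** *Theorem 6 holds for every bounded kernel and every marginal. The quantity $\Psi(k)$ is the usual bias–variance bound for reconstructing $f^\dagger$, with the effective dimension replaced by the complexity $k$ whenever $k$ is smaller. For $\varphi(t)=t^r$, linear aggregation has remainder $O\big(((q+\tau)/m)^{2r/(2r+1)}\big)$. The squared remainder stated in Section 3.2 of [1] is $o(m^{-2r/(2r+2)})$, for fixed $q$ and a pilot tuned to $r$.*

## 4. Optimal rates of aggregation

### 4.1. Minimax regret in $\mathcal H_K$

Fix any kernel and marginal with

$$c_1j^{-1/b}\le\lambda_j\le c_2j^{-1/b},\qquad 0<b<1 .$$

Consider all distributions with this marginal for which $f^\dagger=L^rv$ with $\|v\|\le1$, where $r>0$. Put

$$\beta=\frac r{2r+1},\qquad k_*=m^{\frac b{2r+1+b}},\qquad \gamma=\frac{2r}{4r+1}.$$

In Sections 4.1 and 4.2 the constants $c,C$ may depend on $r,b,c_1,c_2$ and on the exponent $p$ below. We study the families of Table 1, where $q\ge2$ and the $g_j$ are otherwise arbitrary.

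| Family $\mathcal T$ | Classes $T$ | Complexity $k_{\mathcal T}$ |
|---|---|---|
| (MS) | $\{g_1,\dots,g_q\}$ | $\log q$ |
| (S) | linear combinations of at most $s$ of the $g_j$ | $s\log(eq/s)$ |
| (L) | $\operatorname{span}\{g_1,\dots,g_q\}$ | $q$ |
| (C) | convex hull of $q$ elements of the unit ball | $q$ if $q\le m^\gamma$, and $m^\gamma\log^{1-\gamma}(eq/m^\gamma)$ otherwise |
| (E) | any $T$ with $\log N(T,\varepsilon)\le\varepsilon^{-p}$ for all $\varepsilon>0$, where $p>0$ | $m^{pr/(2r+1+pr)}$ |

Table 1: Aggregation problems and their complexities.

**Theorem 7.** *Let $e^{-m}\le\delta\le1/(20\log_2m)$. For each family in Table 1,*

$$\mathcal R_\delta(\mathcal T)\asymp\left(\frac{\min\{k_{\mathcal T},k_*\}+\log(1/\delta)}m\right)^{\frac{2r}{2r+1}},$$

*with constants independent of $m,q,s,\delta$. The upper bound is attained by the aggregates of Section 3, which use neither $r$, nor $b$, nor $\rho_X$. The lower bound holds even if these are known and $f^\dagger\in T$.*

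*Proof. Upper bound.* We apply Section 3 with $\delta/2$ in place of $\delta$ and with $\varepsilon=1/m$. Then $\tau\le2\log(1/\delta)$.

We have $\|Q_\alpha f^\dagger\|\le\alpha^r$ and $\mathcal N(\alpha)\le C\alpha^{-b}$. In $\Psi(k)$ choose $\alpha$ with $\alpha^{2r+1}=\min\{1,(\min\{k,k_*\}+\tau)/m\}$. If $k>k_*$, this choice gives $\mathcal N(\alpha)\le Ck_*$. Hence

$$\eta(k)\le C\big((\min\{k,k_*\}+\tau)/m\big)^\beta. \tag{10}$$

Theorem 6 now settles (MS), (S), (L), and (C) with $q\le m^\gamma$.

By (10) and Theorem 4, the regret is at most $C((k_*+\tau)/m)^{2\beta}$ for every $T$. We may thus assume $k_{\mathcal T}<k_*$. Since $x\mapsto x^\beta$ is subadditive, (6) and (10) give

$$\operatorname{reg}_T(\hat f)\le C\Big(\frac\tau m\Big)^{2\beta}+\sup_{t>0}\Big(Cm^{-\beta}t\sum_{j\ge1}2^{-j}H_T(t,2^{-j}t)^\beta-\frac{t^2}{16}\Big)_+. \tag{11}$$

Put $t_0=(k_{\mathcal T}/m)^\beta$ and $t=xt_0$. We must bound the supremum by $Ct_0^2$.

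In case (E) we have $t_0^{-p}=k_{\mathcal T}$, so $H_T(t,2^{-j}t)\le C2^{jp}x^{-p}k_{\mathcal T}$. The assumption $k_{\mathcal T}<k_*$ means $pr<b$, and hence $p\beta<1$. The series in (11) converges, and the supremum is at most

$$t_0^2\sup_{x>0}\big(Cx^{1-p\beta}-x^2/16\big)\le Ct_0^2 .$$

In case (C) with $q>m^\gamma$, put $\Lambda=\log(eq/m^\gamma)$. Then $t_0^2=(\Lambda/m)^\gamma$ and $k_{\mathcal T}=\Lambda t_0^{-2}$. By Maurey's sampling argument, every point of $T$ lies within $l^{-1/2}$ of an average of $l$ of the $g_j$. There are at most $(e(1+q/l))^l$ such averages. Thus

$$\log N(T,\varepsilon)\le2\varepsilon^{-2}\log\big(e(1+q\varepsilon^2)\big).$$

As $qt_0^2\le\Lambda e^\Lambda$, it follows that $H_T(t,2^{-j}t)\le C4^jx^{-2}\log(e+x^2)\,k_{\mathcal T}$. Since $2\beta<1$, the supremum in (11) is at most

$$t_0^2\sup_{x>0}\big(Cx^{1-2\beta}\log^\beta(e+x^2)-x^2/16\big)\le Ct_0^2 .$$

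*Lower bound.* For $\|f\|\le1$ put $\bar f=f-\int f\,d\rho_X$, so that $|\bar f(x)|\le\|f\|$. Let $\mathbb P_f$ be the law of the sample when the labels are $\pm1$ with conditional mean $\bar f(x)$. Its density with respect to $\mathbb P_0$ is $\prod_i(1+y_i\bar f(x_i))$, whose second moment is $(1+\langle Lf,f\rangle)^m$. By the Cauchy–Schwarz inequality, every event $E$ satisfies

$$\mathbb P_f(E)^2\le e^{m\langle Lf,f\rangle}\,\mathbb P_0(E). \tag{12}$$

For $\alpha\in(0,1]$ let $d=\lceil\alpha^{-b}\rceil$ and $V_\alpha=\operatorname{span}\{e_{d+1},\dots,e_{2d}\}$. The eigenvalues of $L$ on $V_\alpha$ lie between $c\alpha$ and $C\alpha$. Hence there is $c_0\in(0,\frac12]$ such that all $f\in V_\alpha$ with $\|f\|\le c_0\alpha^r$ satisfy the source condition.

Given $k\in[1,m]$ and a constant $\theta\le c_0$, take $\alpha=(k/m)^{1/(2r+1)}$. Let $\mathcal B$ be the centred ball in $V_\alpha$ of radius $a=\theta(k/m)^\beta$. Then

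$$m\langle Lf,f\rangle\le C\theta^2k\quad\text{for }f\in\mathcal B. \tag{13}$$

First let $k=\log(1/\delta)$, and take $f\in\mathcal B$ of norm $a$. Each family has a member containing $0$ and $f$. Suppose that a regret below $a^2/4$ were achievable. The event $E=\{\|\hat f-f\|<a/2\}$ would then satisfy $\mathbb P_f(E)\ge1-\delta$ and $\mathbb P_0(E)\le\delta$. For small $\theta$, (12) and (13) would give $(1-\delta)^2\le\sqrt\delta$, which is false for $\delta\le1/20$. Therefore

$$\mathcal R_\delta(\mathcal T)\ge c\,(\log(1/\delta)/m)^{2\beta}.$$

Next let $k=\min\{k_{\mathcal T},k_*\}$. By the preceding bound we may assume that $k$ exceeds a large absolute constant. Since $k\le k_*$, we have $d\ge k$. We claim that some $T\in\mathcal T$ contains at least $e^{c'k}$ points of $\mathcal B$ at mutual distances at least $a/4$, where $c'>0$ is absolute.

For (MS) and (E), a volume argument gives $2^{\lfloor k\rfloor}$ such points, and we let $T$ consist of them. This is admissible for (MS), with repetitions, because $k\le\log q$. It is admissible for (E) because

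$$k\le k_{\mathcal T}=(k_{\mathcal T}/m)^{-p\beta}\le a^{-p},$$

while $N(T,\varepsilon)=1$ for $\varepsilon\ge a$.

Family (L) is (S) with $s=q$. For (S) we use the given $s$. For (C) we put $s=q$ if $q\le m^\gamma$, and $s=\lceil(m/\Lambda)^\gamma\rceil$ otherwise. In all cases $s\le q$ and $k\le2s\log(eq/s)$. For (C) we also have $s\le2(k/m)^{-2\beta}\le2a^{-2}$. Since $q\ge k/2$ is large, we may replace $s$ by $\min\{s,\lfloor q/8\rfloor\}$, which changes $s\log(eq/s)$ by at most an absolute factor.

By the sparse Varshamov–Gilbert lemma [21], there are at least $\exp\big(\frac s8\log(1+\frac q{2s})\big)$ vectors $z\in\{0,1\}^q$ with exactly $s$ ones and mutual Hamming distances at least $s/2$. Keep $\lceil e^{c'k}\rceil$ of them, with a sufficiently small $c'\le1/100$.

Let $G$ be a $d\times q$ matrix of independent random signs divided by $\sqrt d$. For a fixed $z$, the inequalities $\frac12|z|^2\le|Gz|^2\le\frac32|z|^2$ fail with probability at most $2e^{-d/24}$ [22]. Since $d\ge k$, some $G$ satisfies them for all the kept vectors and their differences.

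Identify $\mathbb R^d$ with $V_\alpha$, and let $g_j$ be the $j$-th column of $G$ multiplied by $a\sqrt s/2$. In case (C) we have $\|g_j\|\le1$. The points

$$f_z=\frac1s\sum_jz_jg_j=\frac a{2\sqrt s}\,Gz$$

are $s$-sparse convex combinations. They lie in $\mathcal B$ and are $a/4$-separated. This proves the claim.

Denote the points of the claim by $f_i$. The events $E_i=\{\|\hat f-f_i\|<a/8\}$ are disjoint, so $\mathbb P_0(E_i)\le e^{-c'k}$ for some $i$. Choose $\theta$ so that the right side of (13) is at most $c'k/2$. Then (12) gives $\mathbb P_{f_i}(E_i)^2\le e^{-c'k/2}<(1-\delta)^2$. Since $f_i\in T$, we conclude that

$$\mathcal R_\delta(\mathcal T)\ge a^2/64=c\,(k/m)^{2\beta}. \qquad □$$

**Remark 3.** *The quantity $(k_*/m)^{2\beta}=m^{-2r/(2r+1+b)}$ is the optimal rate for reconstruction in $\mathcal H_K$ [23]. The remainder is negligible compared with it exactly when $k_{\mathcal T}+\log(1/\delta)=o(k_*)$. So one can afford $q=o(k_*)$ rankers in a linear combination, and $q=e^{o(k_*)}$ in selection.*

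**Remark 4.** *Apart from the confidence term, the rate for (E) is*

$$m^{-2r/(2r+1+\min\{pr,\,b\})}.$$

*For every $p$ it is the same whether or not $f^\dagger\in T$. In distribution-free prediction, by contrast, the minimax regret can exceed the minimax risk once $p>2$ [5]. The reason is visible in (11): separate regularization of the links replaces the power $1/2$ of the entropy in Dudley's bound by $\beta$.*

**Remark 5.** *Theorem 7 concerns the hardest class of a given size, as in [3]. A particular class may be easier. Unlike [1], we require the candidates to be independent of the sample used for aggregation. The aggregate of Theorem 3 needs only one eigendecomposition, $O(q^2)$ scalar parameter choices and a convex–concave problem on the simplex. The nets of Theorem 4 may be exponentially large, and we make no claim of computational efficiency for them.*

### 4.2. The choice of a pilot solution

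Suppose that all functionals are estimated by substituting one pilot $\tilde f$, chosen without reference to the candidates. For the span of a single unit vector $u$, the resulting aggregate is $\langle\tilde f,u\rangle u$, and its regret is $\langle\tilde f-f^\dagger,u\rangle^2$. In the model of Section 4.1 put

$$\Delta=\sup_\rho\sup_{\|u\|=1}\mathbb E\langle\tilde f-f^\dagger,u\rangle^2,\qquad R=\sup_\rho\mathbb E\|\tilde f-f^\dagger\|^2 .$$

The following trade-off is in the spirit of the limits on plug-in estimators found in [24].

**Proposition 8.** *Every pilot with $\Delta\le c_0^2/4$ satisfies $R\ge c\,m^{-1}\Delta^{-(1+b)/(2r)}$.*

*Proof.* The laws $\mathbb P_f$ with $\|f\|\le\frac12$ are mutually absolutely continuous, so $\Delta>0$. Choose $\alpha\le1$ with $a=c_0\alpha^r=2\sqrt\Delta$. Let

$$f^\dagger=ad^{-1/2}\sum_{j=1}^d\epsilon_je_{d+j}\in V_\alpha,$$

where the $\epsilon_j$ are independent random signs. Expectations below include these signs. Taking $u=f^\dagger/a$ in the definition of $\Delta$ gives $\mathbb E\langle\tilde f,f^\dagger/a\rangle\ge a/2$.

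Let $\mu_j$ be the conditional mean of $\epsilon_j$ given the sample and the other signs. Fix those signs, and let $p_\pm$ be the two possible densities of the sample. The conditional second moment of $\mu_j$ is

$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le Cm\alpha a^2/d .$$

The last step uses the subadditivity of the squared Hellinger distance over the $m$ examples, and $|\bar f^\dagger|\le\frac12$. By the Cauchy–Schwarz inequality,

$$\frac a2\le d^{-1/2}\sum_j\mathbb E\big[\mu_j\langle\tilde f,e_{d+j}\rangle\big]\le\big(Cm\alpha a^2/d\big)^{1/2}\big(\mathbb E\|\tilde f\|^2\big)^{1/2}.$$

Since $\Delta\le R$, we have $\mathbb E\|\tilde f\|^2\le2R+2a^2\le10R$. Therefore $R\ge cd/(m\alpha)\ge c\,m^{-1}\alpha^{-1-b}$, which is the claim. □

If the pilot is order-optimal for reconstruction, that is, $R\le Cm^{-2r/(2r+1+b)}$, then $\Delta$ is of that same order. The gain described in [1] for a fixed functional therefore cannot be uniform over the candidates for any such pilot. Conversely, $\Delta\le Cm^{-2r/(2r+1)}$ forces $R\ge cm^{(b-2r)/(2r+1)}$. For $b>2r$, a pilot that is this good for aggregation must have diverging worst-case risk.

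### 4.3. Application to convex statistical models

Theorem 3 does not depend on the regression structure. Let $\mathcal P$ be any convex dominated family of distributions, and let $f:\mathcal P\to\mathcal H$ be affine. We observe $m$ independent draws from $P\in\mathcal P$, and the target is $f^\dagger=f(P)$. Density deconvolution over a convex class is an example.

Write $h^2(P,P')=1-\int\sqrt{dP\,dP'}$. Following [25], define the modulus of continuity

$$\omega(t)=\sup\{\|f(P)-f(P')\|:\ P,P'\in\mathcal P,\ h^2(P,P')\le t\}.$$

We assume that $0<\omega(t)<\infty$ for $t>0$. Replacing $P'$ by a mixture of $P$ and $P'$ and using the convexity of $h^2$, we see that

$$\omega(\lambda t)\le\lambda\,\omega(t)\quad\text{for }\lambda\ge1. \tag{14}$$

We use Le Cam's testing theorem ([26], Section 16.4). If $h^2\ge t$ between all members of two convex dominated families, then there is a randomized test between them, based on $m$ observations, with both error probabilities at most $e^{-mt}$.

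**Theorem 9.** *For dictionaries of $q\ge2$ elements of $\mathcal H$ and $e^{-m}\le\delta\le1/16$, the minimax regret over randomized estimators satisfies*

$$\frac14\,\omega^2\Big(\frac{\log(1/\delta)}{10m}\Big)\le\mathcal R_\delta(\mathrm{MS})\le\frac92\,\omega^2\Big(\frac{\log(4q/\delta)}m\Big).$$

*In particular, if also $\delta\le1/q$, then $\mathcal R_\delta(\mathrm{MS})\asymp\omega^2(\log(1/\delta)/m)$ with absolute constants.*

*Proof.* Fix $u$ and $k$, and put $t=(k+\log(4/\delta))/m$. Split $\mathcal P$ into the convex slabs

$$\mathcal P_i=\{P:\ i\omega(t)\le\langle f(P),u\rangle<(i+1)\omega(t)\},\qquad i\in\mathbb Z,$$

and discard the empty ones. If $|i-i'|=j+1$ with $j\ge1$, then (14) gives $h^2>jt$ between $\mathcal P_i$ and $\mathcal P_{i'}$. Test every such pair of slabs. Let $\hat\ell_k(u)=(i+\frac12)\omega(t)$ for the smallest $i$ that wins all its tests, and let $\hat\ell_k(u)=0$ if there is none.

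The true slab loses some test with probability at most $2\sum_{j\ge1}e^{-mjt}\le\delta e^{-k}$. If it loses none, every winner is the true slab or a neighbour of it. So the scheme has accuracy $\frac32\omega(t)$, and Theorem 3 gives the upper bound.

For the lower bound take $P,P'$ with $h^2(P,P')\le t=\log(1/\delta)/(10m)$, and a dictionary containing $f(P)$ and $f(P')$. A regret below $\|f(P)-f(P')\|^2/4$ would give a test between $P$ and $P'$ whose error probabilities sum to at most $2\delta$. But this sum is always at least

$$\tfrac12(1-t)^{2m}\ge\tfrac12\delta^{2/5}>2\delta .$$

The last assertion follows from (14). □
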